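# Differential analysis without reference genes

Claude

*Autonomous unpublished manuscript*

## The exact price of normalization

## Abstract

Transcriptomic counts measure expression only up to an unknown scaling factor for each individual. Without reference genes, these factors have to be inferred from the assumption that fewer than half of the genes are differentially expressed (DE). We determine, with the exact asymptotic constant, how much this assumption reveals about them.

Consider $m$ independent genes with unknown, gene-specific, mixed Poisson distributions. Suppose that a proportion $1-\varepsilon>1/2$ of them are invariant, with coefficient of variation at most $\sigma$. When the group sizes grow more slowly than any power of $m$, the minimax error on the logarithmic scaling factors is asymptotic to $\sigma\arcsin\{\varepsilon/(1-\varepsilon)\}/k^*$. Here $k^*$ is given by an explicit entropy condition. It has order $\min(N,\sqrt{N\log m})$, where $N$ is the size of the smaller group. We also construct a confidence region for the scaling factors which is valid at finite sample size and has the smallest possible asymptotic radius. It turns any test designed for known factors into a procedure controlling the family-wise error rate (FWER), at a cost negligible compared with one standard error. Negative binomial invariant genes are least favorable.

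## 1 Introduction

In a sequencing experiment, the expected count of gene $j$ in individual $i$ is the product of an expression level and an unknown scaling factor $s_i$. An error on the $s_i$ which follows the experimental groups gives every invariant gene the same spurious fold change. The common normalizations estimate the factors by an upper quartile (Bullard et al. 2010), a trimmed mean (Robinson and Oshlack 2010), a median of ratios (Anders and Huber 2010) or an iterative fit (Li et al. 2012). The estimates are then treated as known.

Desaulle et al. (2021) objected to this two-step practice. They sought a procedure which assumes only that fewer than half of the genes are DE, accepts any test that is valid for known factors, controls the FWER, and finds what would be found if the factors were known. Their proposal pools many analyses based on random reference subsets. Its FWER bound assumes a minimal detection rate for the detectable DE genes, and it requires roughly half of the subsets to contain none of them. For compositional data, Brill, Amir, and Heller (2022) obtain valid tests once a reference set is given. Wang (2023) obtains asymptotic FWER control under the majority assumption and regularity conditions. These works do not say how much is necessarily lost by not knowing the factors.

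Two benchmarks are available. Suppose first that a proportion $\varepsilon$ of the genes may carry arbitrary data. Then a bias of order $\varepsilon$ standard errors is unavoidable (Huber 1964; Qiao and Valiant 2018), and the median has such a bias. Suppose instead that all genes, DE or not, yield Gaussian statistics with one common variance. Then, for fixed $\varepsilon$, the error falls to the order of $1/\sqrt{\log m}$ standard errors (Kotekal and Gao 2024), and Wang, Chai, and Gao (2026) give the corresponding confidence intervals. These last two results are sharp up to constant factors. They rest on deconvolution by the common Gaussian law, whereas each real gene has its own unknown distribution.

We show that replication can replace all knowledge of these distributions. In the regime described in the abstract, the minimax error on the logarithmic scaling factors is

$$
(1+o(1))\,\frac{\sigma}{k^*}\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad k^*\asymp\min\big(N,\sqrt{N\log m}\big),
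$$

with $k^*$ defined in (2). The error is of smaller order than a standard error, which has order $\sigma/\sqrt N$. When $\log m=o(N)$, nothing is gained, even in the constant, by knowing that all genes are negative binomial with a known dispersion. On the other hand, more genes cannot make up for few individuals. In a balanced design with $n$ individuals in all, the leading term stops improving at $m=4^n$. We obtain the exact constant for confidence regions as well, and deduce a procedure which meets the first three requirements of Desaulle et al. at finite sample size and the fourth asymptotically.

The idea is to view the square root of a gene's distribution as a point on a sphere. The expectation of any statistic of its replicates is a polynomial on this sphere, and cannot oscillate faster than its degree allows. We construct statistics which oscillate at the limiting speed, and we build least favorable genes along great circles.

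Several ingredients come from earlier work. Locating a majority through the modulus of a characteristic function is the approach of Kotekal and Gao (2024) and Wang, Chai, and Gao (2026). The arcsine bound on the phase of a dominant component appears in quantum phase estimation (Ni, Li, and Ying 2023). The order $1/\min(N,\sqrt{N\log m})$ occurs in the estimation of binomial mixing distributions (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). Maximizing a $p$-value over a confidence region is due to Berger and Boos (1994).

## 2 Formulation of the problem

Group $A$ consists of the first $n_A$ individuals and group $B$ of the next $n_B$. We put $n=n_A+n_B$ and $N=\min(n_A,n_B)$, and assume $N\ge2$. The symbol $\bullet$ stands for the group of the individual at hand. For $i\le n$ and $j\le m$ we observe

$$
X_{ij}\mid\Lambda_{ij}\sim\text{Poisson}(s_i\Lambda_{ij}),\qquad \Lambda_{ij}\sim F_j^\bullet, \tag{1}
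$$

independently over $(i,j)$. The $s_i>0$ are unknown, and $F_j^A,F_j^B$ are arbitrary unknown laws on $[0,\infty)$. Point masses give the Poisson model, and gamma laws give the negative binomial model. A *configuration* is a choice of $s$ and of these laws.

**Definition 1.** Gene $j$ is *invariant* if $F_j^A=F_j^B$, and *DE* otherwise. It is *$\sigma$-regular* if it is invariant, $\mu_j:=\mathbb E\Lambda_{ij}\in(0,\infty)$, and $\operatorname{var}(X_{ij})\le\sigma^2(s_i\mu_j)^2$ for all $i$.

Let $\mathcal M$ be the set of configurations with fewer than $m/2$ DE genes. For $0<\varepsilon<1/2$, let $\mathcal M(\varepsilon,\sigma)\subset\mathcal M$ be the set of those with at least $(1-\varepsilon)m$ $\sigma$-regular genes. Error control is required on all of $\mathcal M$, and accuracy is measured on $\mathcal M(\varepsilon,\sigma)$.

Only ratios of scaling factors matter. The error of a candidate $t\in(0,\infty)^n$ is therefore measured by the pseudo-distance

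$$
\ell(t,s):=\max_i\log(t_i/s_i)-\min_i\log(t_i/s_i).
$$

This is the largest spurious log-fold change that normalizing by $t$ creates between two individuals.

**Reading guide.** Section 3 defines $k^*$ and the two constants. Section 4 constructs the procedure, and states its validity (Theorem 1) and its accuracy (Theorem 2). Section 5 gives the matching lower bounds (Theorem 3). Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 3 Notations

For $x\ge0$, let $I(x):=\sup_{\rho\ge0}(x\rho-\log\cosh\rho)$. Explicitly,

$$
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\quad\text{for }x\le1,
$$

and $I(x)=\infty$ for $x>1$. Define

$$
J(k):=n_AI(k/n_A)+n_BI(k/n_B),\qquad k^*:=\max\{k\in[0,N]:J(k)\le\tfrac12\log m\}. \tag{2}
$$

Since $x^2/2\le I(x)\le x^2\log2$ on $[0,1]$, we have $k^*\asymp\min(N,\sqrt{N\log m})$. If $\log m=o(N)$, then $k^*\sim\sqrt{(n_An_B/n)\log m}$. If $n_A=n_B$, then $k^*=N$ exactly when $m\ge4^n$. The two constants are

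$$
a_\varepsilon:=\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad b_\varepsilon:=2\arcsin\sqrt{\frac{\varepsilon}{1-\varepsilon}}.
$$

For $c\in(0,1]$, the *thinned count* $c\circ X$ is a $\text{Binomial}(X,c)$ variable, drawn independently for each count. Thus $c\circ X_{ij}$ follows (1) with $s_i$ replaced by $cs_i$, which we call its *depth*. Conditional expectations given the data $X$ average over thinning and any other auxiliary randomization. The imaginary unit is $\mathrm i$.

## 4 Testing through a confidence region for the scaling factors

The construction uses integers $L\ge3$, $r\ge1$ and $1\le k\le\min(n_A-r,n_B)$, and a level $\alpha_0\in(0,1)$.

### 4.1 A phase statistic

Given a candidate $t$, put $c_i(t):=\min_{i'}t_{i'}/t_i$. The first $r$ individuals provide a pilot level for each gene,

$$
\hat\mu_j(t):=\frac1r\sum_{i\le r}c_i(t)X_{ij}.
$$

Let $\mathcal Z:=\{0,1/L,2/L,\dots,L\}$, a set of $D=L^2+1$ points. For $i>r$, the *label* $Z_{ij}(t)$ is obtained by rounding

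$$
\min\{(c_i(t)\circ X_{ij})/\hat\mu_j(t),\,L\}
$$

at random to an adjacent point of $\mathcal Z$, without changing its expectation. If $\hat\mu_j(t)=0$, the label is $0$.

Let $\Delta$ be the simplex of laws $\nu$ on $\mathcal Z$, with mean $M(\nu)$ and variance $V(\nu)$. The first lemma gives the cost of estimating a polynomial on $\Delta$ without bias.

**Lemma 1.** *Let $q$ be a complex polynomial of degree at most $k\le n'$. There is a unique function $f$ of the histogram of $n'$ independent labels of law $\nu$ such that $\mathbb E_\nu f=q(\nu)$ for all $\nu\in\Delta$. It satisfies*

$$
\|f\|_\infty\le(n'+1)^D\,e^{n'I(k/n')}\sup_\Delta|q|.
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1-2/L]$ and to $0$ on $[1-1/L,\infty)$. For $\omega=0,1,\dots,Lk$, define

$$
G_\omega(\nu):=\chi\big(\omega^2V(\nu)/k^2\big)e^{\mathrm i\omega M(\nu)},\qquad
R_\omega(\nu,\nu'):=1-|G_\omega(\nu)G_\omega(\nu')|+G_\omega(\nu)\overline{G_\omega(\nu')}.
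$$

By construction,

$$
|R_\omega|\le1,\qquad R_\omega(\nu,\nu)=1, \tag{3}
$$

$$
R_\omega(\nu,\nu')=e^{\mathrm i\omega(M(\nu)-M(\nu'))}\quad\text{if }\ \omega^2\max\{V(\nu),V(\nu')\}\le(1-2/L)k^2. \tag{4}
$$

Let $q_\omega$ be a best uniform approximation of $R_\omega$ on $\Delta^2$ by a polynomial of degree at most $k$ in each of $\nu$ and $\nu'$. Put $\eta_k:=\max_\omega\sup_{\Delta^2}|q_\omega-R_\omega|$.

**Lemma 2.** *For fixed $L$, $\eta_k\to0$ as $k\to\infty$.*

Applying Lemma 1 to each argument in turn gives an unbiased estimator $f_\omega$ of $q_\omega(\nu,\nu')$, based on $n_A-r$ labels of law $\nu$ and $n_B$ labels of law $\nu'$. Note that $f_0=1$. We set

$$
\Psi_\omega(t):=\frac1m\sum_{j=1}^m\mathbb E\big[f_\omega\big((Z_{ij}(t))_{i>r}\big)\,\big|\,X\big],\qquad K:=\max_\omega\|f_\omega\|_\infty .
$$

To see the purpose of this statistic, suppose that $t$ overstates the factors of group $B$ by $e^u$. A regular gene then contributes about $e^{\mathrm i\omega u}$ in expectation, whatever its distribution. Any other gene contributes at most $1+\eta_k$ in modulus.

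### 4.2 The procedure

Two cruder statistics are used to localize $t$. Let $w(x,y):=(x-y)/(x+y)$, with $w(0,0)=0$. For two individuals $i\ne i'$, put $c=\min(1,t_{i'}/t_i)$ and $c'=\min(1,t_i/t_{i'})$, and define

$$
W_j^{i,i'}(t):=\mathbb E\big[w(c\circ X_{ij},c'\circ X_{i'j})\,\big|\,X\big],\qquad S_j(t):=\sum_{i=1}^NW_j^{i,n_A+i}(t).
$$

Finally, let $\zeta:=\big\{\frac2m\log\frac{n^2+4Lk}{\alpha_0}\big\}^{1/2}$.

A *test for known factors* is a family of $p$-values $p_j(t)$, depending on the data and on the ratios of the $t_i$, such that $p_j(s)$ is a valid $p$-value whenever gene $j$ is invariant. A permutation test on the thinned counts $c_i(t)\circ X_{ij}$ is an example.

**Procedure 1.** Let $\mathcal C$ be the set of candidates $t$ which satisfy the following conditions.

- (C1) $\big|\frac1m\sum_jW_j^{i,i'}(t)\big|<\zeta$ for all $i\ne i'$ in the same group.
- (C2) $\frac1m\#\{j:|S_j(t)|\ge\sqrt{2N\log N}\}<\frac12+\frac2N+\zeta$.
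- (C3) $|\Psi_\omega(t)-\frac12|<\frac12+\eta_k+2K\zeta$ for $\omega=1,\dots,Lk$.

Given $\alpha>\alpha_0$, apply the procedure of Holm (1979) at level $\alpha-\alpha_0$ to $\bar p_j:=\sup_{t\in\mathcal C}p_j(t)$. If $\mathcal C$ is empty, declare no gene DE.

Neither $\varepsilon$ nor $\sigma$ enters this procedure.

**Theorem 1.** *For all sample sizes and every configuration in $\mathcal M$, we have $P(s\in\mathcal C)\ge1-\alpha_0$. For every test for known factors, Procedure 1 has FWER at most $\alpha$.*

### 4.3 Accuracy and power

The statistics above are continuous in $t$, so $\mathcal C$ is open. Let $\tilde t$ be its first point in a fixed enumeration of the rational vectors. Put

$$
\omega^*:=\Big\lfloor\frac{k\sqrt{1-2/L}}{\sigma+1/L}\Big\rfloor\le Lk,\qquad
\hat u:=\frac1{\omega^*}\sum_{\omega=1}^{\omega^*}\operatorname{Arg}\frac{\Psi_\omega(\tilde t)}{\Psi_{\omega-1}(\tilde t)},
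$$

where $\operatorname{Arg}$ is the principal argument. Our estimator is $\hat s_i:=\tilde t_i$ on $A$ and $\hat s_i:=e^{-\hat u}\tilde t_i$ on $B$. It is set to $(1,\dots,1)$ if any of these quantities is undefined. It uses $\sigma$ but not $\varepsilon$.

**Theorem 2.** *Suppose that $m\to\infty$, $N\to\infty$ and $\log n=o(\log m)$. Take $\alpha_0=1/m$, $r=\lfloor n_A/L\rfloor$ and $k=\lfloor(1-1/L)k^*\rfloor$, and let $L\to\infty$ slowly enough. Then, for all $\varepsilon\in(0,1/2)$, $\sigma>0$ and $\delta>0$,*

$$
\ell(\hat s,s)\le(1+\delta)\frac{a_\varepsilon\sigma}{k^*}\qquad\text{and}\qquad\sup_{t\in\mathcal C}\ell(t,s)\le(1+\delta)\frac{b_\varepsilon\sigma}{k^*},
$$

*with probability tending to one uniformly over $\mathcal M(\varepsilon,\sigma)$.*

Call *oracle* the Holm procedure at level $\alpha-1/m$ applied to the $p_j(s)$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $p_j(t)$ is a non-increasing function of $|T_j(t)|$, where $|T_j(t)-T_j(t')|\le C\sqrt N\,\ell(t,t')$. With probability tending to one, every gene declared DE by Procedure 1 is declared DE by the oracle. Conversely, Procedure 1 finds every gene that the oracle still finds after all the $|T_j(s)|$ are lowered by*

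$$
2Cb_\varepsilon\sigma\sqrt N/k^*=O\big(\min(N,\log m)^{-1/2}\big).
$$

Indeed, $\bar p_j\ge p_j(s)$ when $s\in\mathcal C$. Theorem 2 bounds the variation of $T_j$ over $\mathcal C$, and Holm's procedure is monotone in the $p$-values. The Lipschitz condition holds with $C=1$ for $\sqrt N$ times the log-ratio of the two normalized group means, whenever this is finite.

## 5 Lower bounds from the negative binomial model

Neither constant in Theorem 2 can be improved. The next theorem places no restriction on the group sizes, which may remain fixed.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$, $\sigma>0$ and $\alpha,\delta\in(0,1)$, and let $m\to\infty$.*

*(i) Every estimator $\hat s$ satisfies*

$$
\liminf\ \sup_{\mathcal M(\varepsilon,\sigma)}P\Big(\ell(\hat s,s)\ge(1-\delta)\frac{a_\varepsilon\sigma}{k^*}\Big)\ge\frac12 .
$$

*(ii) Every region $\mathcal C$ with coverage at least $1-\alpha$ on $\mathcal M$ satisfies*

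$$
\liminf\ \sup_{\mathcal M(\varepsilon,\sigma)}P\Big(\sup_{t\in\mathcal C}\ell(t,s)\ge(1-\delta)\frac{b_\varepsilon\sigma}{k^*}\Big)\ge1-\alpha .
$$

*(iii) Let $F_1^A$ be any law and let $F_1^B$ be its dilation by $e^u$, where $0<|u|\le(1-\delta)b_\varepsilon\sigma/k^*$. For every procedure with FWER at most $\alpha$ on $\mathcal M$, some configuration in $\mathcal M(\varepsilon,\sigma)$ has this first gene and gives it a detection probability of at most $\alpha+o(1)$.*

*If $\log m=o(N)$, then (i) and (ii) remain true when all genes are known to be negative binomial with a suitable common, known dispersion.*

Part (iii) holds however precisely the first gene is measured. As an example, take four individuals per group, $\sigma=0.5$ and $\varepsilon=0.3$. For large $m$ we have $b_\varepsilon\sigma/k^*\approx0.178$. No valid procedure can then guarantee asymptotic power above $\alpha$ against a log-fold change of $0.17$.

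## 6 Scope and implementation

The genes are assumed independent, as in Desaulle et al. (2021). Invariance means equality of distributions, so a gene whose dispersion alone changes counts as DE. Invariant genes that are too noisy or too weakly expressed to be $\sigma$-regular count towards $\varepsilon$, but they do not affect Theorem 1.

Theorem 2 is asymptotic, with $\varepsilon$ fixed. The polynomials $q_\omega$ do not depend on the data and can be computed in advance by convex optimization. However, the factor $(n'+1)^D$ in Lemma 1 is large, and we do not claim that this construction is competitive with a handful of individuals. Outside the regime $\log m=o(N)$, our least favorable DE genes are not negative binomial, and a parametric assumption on the DE genes may allow a smaller error.

## 7 Appendix

### 7.1 FWER control: proof of Theorem 1

We bound the expectation of each statistic at $t=s$.

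Suppose that gene $j$ has the same law $F_j^\bullet$ in individuals $i$ and $i'$. The two thinned counts in $W_j^{i,i'}(s)$ are then independent and identically distributed, so $\mathbb EW_j^{i,i'}(s)=0$. Within a group this holds for every gene, so the averages in (C1) are centered.

For an invariant gene, $S_j(s)$ is a sum of $N$ independent centered variables in $[-1,1]$. By the inequality of Hoeffding (1963), $P(|S_j(s)|\ge\sqrt{2N\log N})\le2/N$. The proportion in (C2) therefore has expectation at most $1/2+2/N$.

All the counts $c_i(s)\circ X_{ij}$ have the same depth. Given the pilot, the labels of gene $j$ are thus independent, with one law $\nu_j^A$ in $A$ and one law $\nu_j^B$ in $B$. These laws coincide if the gene is invariant. Hence $\mathbb E\Psi_\omega(s)$ lies within $\eta_k$ of $\frac1m\sum_j\mathbb ER_\omega(\nu_j^A,\nu_j^B)$. By (3), more than half of the terms of this average equal $1$ and all lie in the unit disc. It follows that $|\mathbb E\Psi_\omega(s)-\frac12|\le\frac12+\eta_k$.

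Each statistic is an average over independent genes. Apply Hoeffding's inequality to the averages in (C1) and (C2), and to the real and imaginary parts of $\Psi_\omega(s)/K$. There are at most $n^2+4Lk$ one-sided deviations of size $\zeta$ to exclude, each of probability at most $e^{-m\zeta^2/2}$. Thus $P(s\notin\mathcal C)\le\alpha_0$.

When $s\in\mathcal C$, we have $\bar p_j\ge p_j(s)$ for all $j$. A false rejection then implies a false rejection by Holm's procedure applied to the $p_j(s)$, which has probability at most $\alpha-\alpha_0$. $\square$

### 7.2 Proof of Theorem 2

We keep $L$ fixed until the last step. All limits are uniform over $\mathcal M(\varepsilon,\sigma)$, and "with high probability" means with probability tending to one.

The function $(n',k)\mapsto n'I(k/n')$ is homogeneous of degree one, decreasing in $n'$ and increasing in $k$. Each group supplies at least $(1-1/L)n_\bullet$ labels, and $\sup|q_\omega|\le2$. Lemma 1 therefore gives

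$$
K\le2(n+1)^{2D}e^{(1-1/L)J(k^*)}\le m^{\frac12-\frac1{2L}+o(1)}.
$$

Also $\zeta=m^{-1/2+o(1)}$, so

$$
nK\zeta\to0. \tag{5}
$$

For real $u$, let $s^u$ be the vector equal to $s_i$ on $A$ and to $e^us_i$ on $B$.

#### 7.2.1 Control of the factors within groups

The function $w$ is non-decreasing in its first argument and non-increasing in its second. So $W_j^{i,i'}(t)$ is a non-decreasing function of $t_{i'}/t_i$.

**Lemma 3.** *There is $c_\sigma>0$ with the following property. If gene $j$ is $\sigma$-regular and $t_{i'}/t_i=e^us_{i'}/s_i$ with $0\le u\le1$, then $\mathbb EW_j^{i,i'}(t)\ge c_\sigma u$.*

**Proof.** The two thinned counts have depths $d$ and $de^{-u}$. One of them is left unthinned, so $d\ge\min(s_i,s_{i'})$. Regularity gives $d\mu_j\ge\sigma^{-2}$ and $\operatorname{var}(\Lambda_{ij})\le\sigma^2\mu_j^2$.

Take independent Poisson variables with means $x$ and $y$, and put $z=x+y$. Conditioning on their sum shows that the expectation of $w$ is $H(x,y)=(x-y)(1-e^{-z})/z$. Since $ze^{-z}\le1-e^{-z}$,

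$$
-y\,\partial_yH=\frac{2xy}{z^2}(1-e^{-z})-\frac{y(x-y)}ze^{-z}\ \ge\ \frac{xy}{z^2}(1-e^{-z}).
$$

Let $\Lambda,\Lambda'$ be independent with law $F_j^A$. By symmetry $\mathbb EH(d\Lambda,d\Lambda')=0$, so

$$
\mathbb EW_j^{i,i'}(t)=\int_0^u\mathbb E\big[(-y\,\partial_yH)(d\Lambda,de^{-v}\Lambda')\big]\,dv .
$$

By the Paley–Zygmund and Markov inequalities, $\Lambda/\mu_j\in[1/2,\,8(1+\sigma^2)]$ with probability at least $1/\{8(1+\sigma^2)\}$. When this holds for both $\Lambda$ and $\Lambda'$, the quantities $xy/z^2$ and $z$ are bounded below by positive constants depending only on $\sigma$. $\square$

Put $u_1:=4\zeta/c_\sigma$, and take $i\neq i'$ in the same group. At $t_{i'}/t_i=e^{u_1}s_{i'}/s_i$, every gene has $\mathbb EW_j^{i,i'}\ge0$, and at least half have $\mathbb EW_j^{i,i'}\ge4\zeta$. With high probability, the average over genes is then at least $\zeta$ for all such ordered pairs. By monotonicity, (C1) excludes this ratio and every larger one.

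So for $t\in\mathcal C$, the numbers $\log(t_i/s_i)$ have range less than $u_1$ within each group. Let $u(t)$ be their minimum over $B$ minus their minimum over $A$. With high probability,

$$
\ell(t,s^{u(t)})<u_1\quad\text{for all }t\in\mathcal C. \tag{6}
$$

#### 7.2.2 Rough control of the offset between groups

Put $u_2:=N^{-1/4}$. By Lemma 3, a regular gene has $\mathbb ES_j(s^{u_2})\ge c_\sigma N^{3/4}$. Hence $S_j(s^{u_2})\ge\sqrt{2N\log N}$ with probability $1-o(1)$. With high probability this holds for a proportion at least $1-\varepsilon-o(1)$ of the genes, which exceeds the bound in (C2).

If $u(t)\ge u_1+u_2$, then (6) and monotonicity give $S_j(t)\ge S_j(s^{u_2})$ for all $j$, so (C2) fails. Negative offsets are treated symmetrically. With high probability,

$$
|u(t)|\le u_3:=u_1+u_2=o(1)\quad\text{for all }t\in\mathcal C. \tag{7}
$$

#### 7.2.3 Control of the fluctuations of $\Psi_\omega$

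For $Y=c\circ x$ and any function $\varphi$, differentiating the binomial law gives

$$
\frac{d}{d\log c}\,\mathbb E\varphi(Y)=\mathbb E\big[Y\{\varphi(Y)-\varphi(Y-1)\}\big]. \tag{8}
$$

The event $\hat\mu_j(t)=0$ does not depend on $t$, and on it the labels are constant. Otherwise, given $X$, the probability of a given label is $\mathbb E\phi(Y/\hat\mu_j)$, where $Y=c_i\circ X_{ij}$. Here $\phi$ takes values in $[0,1]$, is $L$-Lipschitz, and is constant on $[L,\infty)$.

This probability is $L^2$-Lipschitz in $\log\hat\mu_j$. By (8), its derivative in $\log c_i$ is at most $(L\hat\mu_j+1)\min(1,L/\hat\mu_j)\le L^2+1$ in absolute value. Both $\log c_i(t)$ and $\log\hat\mu_j(t)$ are $1$-Lipschitz for $\ell$. As the labels are independent given $X$, there is a constant $C_L$ such that

$$
|\Psi_\omega(t)-\Psi_\omega(t')|\le C_L\,nK\,\ell(t,t'). \tag{9}
$$

Apply Hoeffding's inequality to $\Psi_\omega(s^u)$ for every $\omega$ and every $u$ in a grid of mesh $1/m$ in $[-1,1]$. With high probability, the largest deviation from the expectation is $O(K\sqrt{\log m/m})=o(1)$. Together with (5), (6), (7) and (9), this gives, with high probability,

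$$
\Psi_\omega(t)=\mathbb E\Psi_\omega(s^u)\big|_{u=u(t)}+o(1)\quad\text{uniformly in }\omega\text{ and }t\in\mathcal C. \tag{10}
$$

#### 7.2.4 Control of the expectation of $\Psi_\omega$

Fix $|u|\le u_3$. At the candidate $s^u$, the thinned counts have one depth $d$ in $A$ and the depth $de^{-u}$ in $B$. Both depths are at least $e^{-|u|}\min_is_i$. As in Section 7.1, $\mathbb E\Psi_\omega(s^u)$ lies within $\eta_k$ of $\frac1m\sum_j\mathbb ER_\omega(\nu_j^A,\nu_j^B)$, where $\nu_j^A,\nu_j^B$ are the label laws given the pilot. By Lemma 2, $\eta_k=o(1)$.

Let gene $j$ be regular. By Chebyshev's inequality, $|\hat\mu_j/(d\mu_j)-1|\le r^{-1/4}$ with probability at least $1-\sigma^2/\sqrt r$. Condition on such a pilot. Let $U$ be a count of this gene at any depth between $d$ and $de^{-u}$, divided by $\hat\mu_j$. Then $\mathbb EU=1+o(1)$ and $\operatorname{var}U\le\sigma^2+o(1)$.

Truncation does not increase the variance, and rounding adds at most $1/(4L^2)$. For large $m$ we thus have $V(\nu_j^\bullet)\le(\sigma+1/L)^2$, and (4) applies for all $\omega\le\omega^*$.

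By (8), the derivative of $\mathbb E\min(U,L)$ with respect to the log-depth lies between $\mathbb E[U\mathbf 1_{U\le L}]$ and $\mathbb EU$. The first of these is at least $\mathbb EU-\mathbb EU^2/L$. Hence

$$
|M(\nu_j^A)-M(\nu_j^B)-u|\le\Big(\frac{1+\sigma^2}L+o(1)\Big)|u| .
$$

If $\omega\le\omega^*$ and $\omega|u|\le\pi$, the term of a regular gene is therefore within $\pi(1+\sigma^2)/L+o(1)$ of $e^{\mathrm i\omega u}$. Every other term has modulus at most one.

Put $\varepsilon_L:=\varepsilon+4(1+\sigma^2)/L$. Combining the above with (10), we obtain that, with high probability,

$$
\big|\Psi_\omega(t)-(1-\varepsilon)e^{\mathrm i\omega u(t)}\big|\le\varepsilon_L \tag{11}
$$

for all $t\in\mathcal C$ and all $\omega\le\omega^*$ such that $\omega|u(t)|\le\pi$.

#### 7.2.5 The two constants

Fix $y\in(b_\varepsilon,\pi)$. Then

$$
\big|(1-\varepsilon)e^{\pm\mathrm iy}-\tfrac12\big|^2=(\tfrac12-\varepsilon)^2+2(1-\varepsilon)\sin^2(y/2)>(\tfrac12+\varepsilon)^2 .
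$$

Take $L$ so large that this modulus exceeds $\frac12+\varepsilon_L$, and that $\varepsilon_L<1-\varepsilon$.

Suppose that some $t\in\mathcal C$ has $\omega^*|u(t)|\ge y$. Then $\omega=\lfloor y/|u(t)|\rfloor$ is at most $\omega^*$, and $\omega|u(t)|=y-o(1)$ by (7). Since $\eta_k+2K\zeta\to0$, inequality (11) contradicts (C3). So, with high probability,

$$
\sup_{t\in\mathcal C}|u(t)|\le y/\omega^*,\qquad\sup_{t\in\mathcal C}\ell(t,s)\le y/\omega^*+u_1. \tag{12}
$$

By Theorem 1, $\mathcal C$ is non-empty with high probability. By (12), inequality (11) applies to $\tilde t$ for every $\omega\le\omega^*$. Thus $\Psi_\omega(\tilde t)$ is non-zero and has an argument $\omega u(\tilde t)+\beta_\omega$, where

$$
\beta_0=0,\qquad|\beta_\omega|\le\arcsin\frac{\varepsilon_L}{1-\varepsilon}<\frac\pi2 .
$$

For large $m$, the increments $u(\tilde t)+\beta_\omega-\beta_{\omega-1}$ lie in $(-\pi,\pi)$. The sum defining $\hat u$ then telescopes, and $\hat u=u(\tilde t)+\beta_{\omega^*}/\omega^*$. Hence

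$$
\ell(\hat s,s)\le\frac1{\omega^*}\arcsin\frac{\varepsilon_L}{1-\varepsilon}+u_1. \tag{13}
$$

Now $k^*u_1\to0$, and $\omega^*/k^*\to(1-1/L)\sqrt{1-2/L}/(\sigma+1/L)$. Choose $y$ close enough to $b_\varepsilon$. Then (12) and (13) give both claims for a given triple $(\varepsilon,\sigma,\delta)$ and every sufficiently large fixed $L$. A diagonal argument gives them for all rational triples at once, provided that $L\to\infty$ slowly enough. The classes increase with $\varepsilon$ and $\sigma$, and the constants are continuous, so the claims hold for all triples. $\square$

### 7.3 Proof of Lemma 1

Let $Q$ be the homogeneous polynomial of degree $n'$ which agrees with $q$ on the hyperplane $\sum_az_a=1$. Write

$$
Q(z)=\sum_hf(h)\binom{n'}{h}z^h,
$$

where $h$ runs over the histograms of size $n'$. This gives the existence and uniqueness of $f$.

We next bound $q$ at complex points. The bound is the one given by the extremal function of the simplex (Baran 1995; see also Révész 2005), and we prove it directly. Assume $\sup_\Delta|q|\le1$. Let $z\in\mathbb C^D$ satisfy $\sum_az_a=1$, and choose $\xi$ with $\xi_a^2=z_a$. The real and imaginary parts of $\xi$ are orthogonal, and their squared norms differ by one. So

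$$
\xi=\cosh(\rho/2)\,\xi'+\mathrm i\sinh(\rho/2)\,\xi''
$$

for some real orthonormal vectors $\xi',\xi''$ and some $\rho\ge0$ with $\cosh\rho=\|z\|_1$.

Taking squares coordinatewise, the map

$$
\phi\mapsto q\big((\cos(\phi/2)\,\xi'+\sin(\phi/2)\,\xi'')^2\big)
$$

is a trigonometric polynomial of degree at most $k$, bounded by one on the real line. Its value at $\mathrm i\rho$ is $q(z)$. By the maximum principle and the definition of $I$,

$$
|q(z)|\le e^{k\rho}\le e^{n'I(k/n')}(\cosh\rho)^{n'} .
$$

By homogeneity and continuity, $|Q(z)|\le e^{n'I(k/n')}\|z\|_1^{n'}$ on all of $\mathbb C^D$.

Cauchy's formula on the torus $|z_a|=h_a/n'$ now gives

$$
|f(h)|\binom{n'}h\prod_a(h_a/n')^{h_a}\le e^{n'I(k/n')}.
$$

The factor multiplying $|f(h)|$ is the probability of the histogram $h$ under the law $h/n'$. It is at least $(n'+1)^{-D}$ (Cover and Thomas 2006, Section 11.1). $\square$

### 7.4 Proof of Lemma 2

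We lift functions on $\Delta$ to the unit sphere of $\mathbb R^D$ by setting $\nu_z=\xi_z^2$ for $z\in\mathcal Z$. The spherical gradient of $M=\sum_zz\,\xi_z^2$ has coordinates $2(z-M)\xi_z$. Therefore

$$
|\nabla M|^2=4V .
$$

Write $G_\omega=\psi_0e^{\mathrm i\omega M}$. Since $\omega/k\le L$, each derivative of $\psi_0$ is bounded uniformly in $\omega$ and $k$. On the support of $\psi_0$ we have $\omega^2|\nabla M|^2\le4k^2(1-1/L)$.

We use the method of non-stationary phase. Let $Y$ be a spherical harmonic of degree $l>2k$, so that $\nabla^2Y=-\lambda Y$ with $\lambda\ge l^2$. On the support of $\psi_0$, we have $\lambda-\omega^2|\nabla M|^2\ge\lambda/L$. For a smooth $\psi$ supported there, put $\tilde\psi:=\psi/(\lambda-\omega^2|\nabla M|^2)$. Then

$$
(\nabla^2+\lambda)(\tilde\psi e^{\mathrm i\omega M})=(\psi-\mathcal L\psi)e^{\mathrm i\omega M},\qquad
\mathcal L\psi:=-2\mathrm i\omega\nabla M\cdot\nabla\tilde\psi-\mathrm i\omega(\nabla^2M)\tilde\psi-\nabla^2\tilde\psi .
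$$

The left-hand side is orthogonal to $Y$, so $\langle\psi e^{\mathrm i\omega M},Y\rangle=\langle(\mathcal L\psi)e^{\mathrm i\omega M},Y\rangle$. The operator $\mathcal L$ does not enlarge supports. Since $\omega\le Ll$, it satisfies $\|\mathcal L\psi\|_{C^\kappa}\le C_{L,\kappa}\,l^{-1}\|\psi\|_{C^{\kappa+2}}$ for every integer $\kappa\ge0$.

By iteration, the projection of $G_\omega$ on the harmonics of degree $l$ has $L^2$ norm $O(l^{-\kappa})$ for every $\kappa$, uniformly in $\omega$ and in $k<l/2$. On these harmonics the supremum norm is at most $O(l^D)$ times the $L^2$ norm. Summing over $l>2k$ shows that $G_\omega$ is uniformly within $o(1)$ of a polynomial of degree at most $2k$ in $\xi$.

The function $G_\omega$ is invariant under changes of sign of the coordinates. Averaging the polynomial over these changes does not increase the error, and yields a polynomial of degree at most $k$ in $\nu$. The same argument without the phase applies to $|G_\omega|=\psi_0$. Substituting both approximations in the definition of $R_\omega$ proves the lemma. $\square$

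### 7.5 Proof of Theorem 3

#### 7.5.1 Two priors

The next lemma is a variant of the interpolation formulas behind Bernstein's inequality (Boas 1954, Chapter 11).

**Lemma 4.** *Let $\varepsilon_0,\varepsilon_1\in(0,1/2)$, and put*

$$
\Omega:=2\arcsin\sqrt{\frac{\varepsilon_0\varepsilon_1}{(1-\varepsilon_0)(1-\varepsilon_1)}}\in(0,\pi).
$$

*There are probability measures $\pi_0,\pi_1$ on $\mathbb R$, with $\pi_0\{0\}=1-\varepsilon_0$ and $\pi_1\{1\}=1-\varepsilon_1$, which have the following property. For each $y>0$ there is a probability measure $\kappa_y$ on the two lines $\operatorname{Im}z=\pm y$ such that*

$$
\Big|\int g\,d(\pi_0-\pi_1)\Big|\le\frac1{y\sinh\Omega y}\int|g|\,d\kappa_y \tag{14}
$$

*for every entire function $g$ bounded on the strip $|\operatorname{Im}z|\le y$.*

**Proof.** Let $E(z):=(1-\varepsilon_0)\sin\Omega z+(1-\varepsilon_1)\sin\Omega(1-z)$. This is a sinusoid of frequency $\Omega$, positive on $[0,1]$. By the choice of $\Omega$, its amplitude is

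$$
|(1-\varepsilon_0)-(1-\varepsilon_1)e^{\mathrm i\Omega}|=\varepsilon_0+\varepsilon_1,
$$

which is at least $(1-\varepsilon_1)\sin\Omega$. Consider

$$
\Theta(z):=\frac{(1-\varepsilon_0)(1-\varepsilon_1)\sin\Omega}{z(1-z)E(z)} .
$$

Its residues at $0$ and $1$ are $1-\varepsilon_0$ and $-(1-\varepsilon_1)$. Its other poles are the zeros $x_l=x_0+l\pi/\Omega$ of $E$, for $l\in\mathbb Z$. Their residues $\vartheta_l$ are real and summable. They alternate in sign, because $x_l(1-x_l)<0$ for all $l$.

Let $\pi_0$ and $\pi_1$ be the positive and negative parts of the signed measure formed by all these residues. Apply the residue theorem to $g\Theta$ on rectangles whose vertical sides pass through extrema of $E$ and recede to infinity. This expresses $\int g\,d(\pi_0-\pi_1)$ as $(2\pi\mathrm i)^{-1}\int g\Theta$ over the two lines. On these lines,

$$
|\Theta(z)|\le\frac{|z|^{-2}+|z-1|^{-2}}{2\sinh\Omega y}.
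$$

The right-hand side has total integral $2\pi/(y\sinh\Omega y)$, and (14) follows.

Now let $y\to\infty$ in (14). The choice $g=1$ gives $\sum_l\vartheta_l=\varepsilon_0-\varepsilon_1$. The choice $g=e^{\mathrm i\Omega z}$, together with the alternation of signs, gives

$$
\sum_l|\vartheta_l|=\Big|\sum_l\vartheta_le^{\mathrm i\Omega x_l}\Big|=\varepsilon_0+\varepsilon_1 .
$$

So the positive $\vartheta_l$ sum to $\varepsilon_0$ and the negative ones to $-\varepsilon_1$. Both $\pi_0$ and $\pi_1$ therefore have mass one. $\square$

#### 7.5.2 Two indistinguishable experiments

Fix $\varepsilon_0,\varepsilon_1$ as in Lemma 4, a shape $\gamma>\sigma^{-2}$, and a small $\tau>0$. Put $k_0:=(1+2\tau)k^*$, and take any $u$ such that

$$
0<|u|\le\Omega/(\sqrt\gamma\,k_0). \tag{15}
$$

If $k^*=N$, then $J(k_0)=\infty$. Otherwise $J(k^*)=\frac12\log m$, and convexity gives $J(k_0)\ge\frac{1+2\tau}2\log m$. In both cases, there are $\rho_A,\rho_B\ge0$ such that

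$$
k_0(\rho_A+\rho_B)-n_A\log\cosh\rho_A-n_B\log\cosh\rho_B\ge\frac{1+\tau}2\log m. \tag{16}
$$

Put

$$
u_A:=-\frac{u\rho_A}{\rho_A+\rho_B},\qquad u_B:=\frac{u\rho_B}{\rho_A+\rho_B},\qquad y:=\frac{\rho_A+\rho_B}{\sqrt\gamma\,|u|}.
$$

Then $\sqrt\gamma\,|u_\bullet|\,y=\rho_\bullet$, and $\Omega y\ge k_0(\rho_A+\rho_B)\to\infty$. The two vectors of scaling factors are $s_i^{(0)}=1$ and $s_i^{(1)}=e^{u_\bullet}$. They satisfy $\ell(s^{(0)},s^{(1)})=|u|$.

Let $g_v$ be the gamma density with shape $\gamma$ and mean $\mu e^v$, where $\mu$ is so large that $1/\gamma+e^{|u|}/\mu\le\sigma^2$. A gene with $F^A=F^B=g_0$ is negative binomial, and it is $\sigma$-regular under either vector of factors.

The Fisher information for $v$ is $\gamma$. So the curve $v\mapsto\sqrt{g_v}$ moves at speed $\sqrt\gamma/2$ on the unit sphere of $L^2$. We can therefore write

$$
\sqrt{g_{u_\bullet}}=\cos\theta_\bullet\,\sqrt{g_0}+\sin\theta_\bullet\,h_\bullet,\qquad0\le\theta_\bullet\le\sqrt\gamma\,|u_\bullet|/2,
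$$

where $h_\bullet$ is a real unit vector orthogonal to $\sqrt{g_0}$. We extend this arc to the whole great circle. For $z\in\mathbb C$, put

$$
g_z^\bullet:=\big(\cos(\theta_\bullet z)\sqrt{g_0}+\sin(\theta_\bullet z)\,h_\bullet\big)^2,\qquad P_z(\lambda_1,\dots,\lambda_n):=\prod_{i=1}^ng_z^\bullet(\lambda_i).
$$

For real $x$, $P_x$ is a probability density for the intensities $\lambda_i=s_i\Lambda_{ij}$ of one gene. Its coordinates are independent and identically distributed within each group, so model (1) allows it under either vector of factors. Moreover, $P_0$ is a regular gene under $s^{(0)}$, and $P_1$ is a regular gene under $s^{(1)}$.

On the lines $\operatorname{Im}z=\pm y$, we have $\int|g_z^\bullet|=\cosh(2\theta_\bullet y)\le\cosh\rho_\bullet$. So $\Gamma:=\int|P_z|$ is constant on these lines, and

$$
\Gamma\le(\cosh\rho_A)^{n_A}(\cosh\rho_B)^{n_B}. \tag{17}
$$

Each $|P_z|/\Gamma$ is again a product density allowed by the model. Let $\bar P:=\Gamma^{-1}\int|P_z|\,d\kappa_y(z)$ be their mixture. Apply (14) to $z\mapsto P_z(\lambda)$, and then use (16) and (17). This gives, pointwise,

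$$
\Big|\int P_x\,d(\pi_0-\pi_1)(x)\Big|\le\frac{\Gamma}{y\sinh\Omega y}\,\bar P=o(m^{-1/2})\,\bar P. \tag{18}
$$

In experiment $v\in\{0,1\}$, the factors are $s^{(v)}$, and the laws of the genes are drawn independently according to the mixture

$$
Q_v:=(1-\tau)\int P_x\,d\pi_v(x)+\tau\bar P .
$$

Since $Q_1\ge\tau\bar P$, inequality (18) gives $\int(Q_0-Q_1)^2/Q_1=o(1/m)$. The total variation distance between $Q_0^{\otimes m}$ and $Q_1^{\otimes m}$ thus tends to zero. The same holds for the laws of the counts, which are generated from the intensities in the same way in both experiments. Finally, with probability tending to one, at least $(1-\varepsilon_v-2\tau)m$ genes are $\sigma$-regular in experiment $v$.

#### 7.5.3 Conclusion

We take $\tau$ small and $\gamma$ close to $\sigma^{-2}$.

For (i), choose $\varepsilon_0=\varepsilon_1=\varepsilon-2\tau$, so that $\Omega$ is close to $2a_\varepsilon$, and take equality in (15). Both random configurations belong to $\mathcal M(\varepsilon,\sigma)$ with probability tending to one. No vector is at distance less than $|u|/2$ from both $s^{(0)}$ and $s^{(1)}$. In one of the two experiments, the error is therefore at least $|u|/2$ with probability at least $1/2-o(1)$.

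For (ii), choose $\varepsilon_0=\varepsilon-2\tau$ and $\varepsilon_1=1/2-3\tau$, so that $\Omega$ is close to $b_\varepsilon$, and again take equality in (15). In experiment $1$, the region contains $s^{(1)}$ with probability at least $1-\alpha-o(1)$. The same then holds in experiment $0$, where $s^{(1)}$ is at distance $|u|$ from the truth.

For (iii), keep these $\varepsilon_0$ and $\varepsilon_1$. The given $u$ satisfies (15). In both experiments, replace the intensities of the first gene by independent variables with laws $F_1^A$ and $F_1^B$. Since $u_B-u_A=u$, this gene is invariant in experiment $1$, where it is declared DE with probability at most $\alpha+o(1)$. The same bound then holds in experiment $0$, where the gene has the prescribed laws.

Finally, suppose that $\log m=o(N)$. In (16) we may take $\rho_\bullet=\operatorname{artanh}(k_0/n_\bullet)$. Then $\rho_\bullet\to0$ and $n_\bullet\rho_\bullet^2=O(\log m)$. Replace the great circles by the gamma paths $g_z^\bullet:=g_{u_\bullet z}$, continued analytically in $z$. For real $v$ and $|v'|<\pi/2$,

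$$
|g_{v+\mathrm iv'}|=(\cos v')^{-\gamma}\,g_{v-\log\cos v'} .
$$

So $P_z(\lambda)$ is bounded on the strip, and every component of $Q_0$ and $Q_1$ is a product of gamma laws with shape $\gamma$. Since $-\gamma\log\cos(\rho_\bullet/\sqrt\gamma)=(1+o(1))\log\cosh\rho_\bullet$, the bound (17) holds up to a factor $m^{o(1)}$. Hence (18) still holds, and the rest of the proof is unchanged. $\square$
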